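# Asymptotically Age-Optimal Reservation Counters for SPS in Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) of semi-persistent scheduling (SPS) when the whole distribution of the reservation duration can be designed. The setting is a static, fully connected collision channel with $V\ge2$ nodes and $m>V$ slots per frame. Reservation durations are i.i.d. and are drawn independently of the channel. Suppose that they are at most $L$ frames, and that the AoI may exceed a fixed threshold of at least two frames with probability at most $\varepsilon$. For every fixed $V$ and $m$, we prove that the smallest stationary average AoI exceeds its collision-free value by
$$(1+o(1))\,\frac{m(V-1)}{\left(m-V+\frac1{m-V+1}\right)\ln(L\varepsilon)}\qquad\text{as }L\varepsilon\to\infty .$$
The excess average AoI and the age-violation probability can therefore vanish together, without feedback. Geometric counters and the counters of the standard cannot achieve this. The rule that keeps a slot with probability $b/(b+1)$ after its $b$-th use achieves it in the long run. In contrast, no counter of finite mean can make a stationary moment of order above one of the collision duration arbitrarily small. We also derive the exact large-system AoI distribution for every counter of finite mean. Finally, when the frame size is optimized as well, the smallest average AoI is $V(1+(2+o(1))/\sqrt{\ln L})$ as first $V$ and then $L$ tends to infinity.

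## I. Introduction

Cooperative driving and industrial control depend on recent knowledge of remote processes. The AoI measures how old this knowledge is [2]. Its average describes typical performance, while its probability of exceeding a threshold matters for safety.

On the NR-V2X sidelink, periodic updates are sent using SPS [3]. A node picks a slot that it sensed to be empty, keeps it for a random number of frames, and then picks again. It does not notice collisions while transmitting. Long reservations therefore make collisions rare, but they also make each collision last.

Bezmenov, Frey, Utkovski and Stanczak [1] found that the two metrics can pull the reservation duration in opposite directions. We ask whether this conflict belongs to SPS itself, and how well the best reservation rule performs.

### A. Prior Work

Cao et al. [4] model the peak AoI of SPS as a function of the update interval. Rolich et al. [5], [6] develop a fixed-point model and use it to identify a persistence level that minimizes the AoI. The persistence mechanism is revisited in [7].

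The closest work is [1], whose system model we adopt. It decomposes the AoI into reservations and approximates its distribution for geometric counters. The approximation treats successive reservations as independent, and its evaluation replaces the number of empty slots by its mean. These assumptions are checked by simulation, and a more detailed treatment of uniform counters is left open. To our knowledge, no earlier work gives a converse over all counter distributions.

Other proposals add mechanisms to SPS, such as reselection lookaheads [8], a maximum keep time [9], and one-shot transmissions [10]. Repeated contention [11] abandons reservations altogether. With acknowledgments, nodes can learn a collision-free schedule [12], [13]. Zhu et al. [14] optimize a general backoff distribution for nodes that have neither feedback nor sensing. With sampling at will, they obtain an average AoI of about $2.156V$. SPS lies between these two settings, since it senses the channel but receives no acknowledgments.

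### B. Contribution and Outline

All results concern the fully connected model of [1] with a general i.i.d. counter.

- For every fixed network, we find the optimal trade-off between average AoI and age-violation probability as $L\varepsilon\to\infty$, including its leading constant (Theorem 1).
- We show that a parameter-free harmonic counter attains the collision-free long-run value of both metrics (Theorem 2). Geometric and standardized counters cannot (Proposition 1).
- Among nondecreasing penalties that satisfy a doubling condition, we characterize those whose stationary expectation can be made arbitrarily small (Theorem 3).
- We determine the stationary AoI distribution in the large-system limit, for any counter of finite mean and any limiting load in $(0,1]$ (Theorem 4).
- We optimize the frame size and the counter jointly, for large $V$ and then large $L$ (Theorem 5).

*Paper Outline:* Section II describes the model and Section III states the results. Section IV discusses the assumptions, and Section V concludes. The proofs are in the appendices.

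*Notation:* We write $H_L=\sum_{b=1}^L1/b$. Sums over $b$ run over $b\ge1$ unless stated otherwise.

## II. System Model

There are $V\ge2$ nodes, all within range of each other. A frame has $m>V$ slots, at positions $0,\dots,m-1$. Each node samples its process at the start of every frame and transmits once in that frame. A transmission is received if and only if no other node uses the same position.

We follow a fixed node $v$, whose position in frame $x$ is $D(x)$. The number of empty positions in frame $x$ is $N(x)$.

### A. Age of Information

The *collision duration* $C(x)$ is the number of consecutive frames, ending with frame $x$, in which $v$ collides. It is zero if $v$ succeeds in frame $x$. As in [1], the AoI at position $\tau$ of frame $x$ is
$$\Delta(mx+\tau)=\begin{cases}\tau+m+mC(x-1),&\tau<D(x),\\ \tau+mC(x),&\tau\ge D(x).\end{cases}\tag{1}$$

### B. Channel Access Model

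A node that *reselects* in frame $s$ chooses a position uniformly among those that were empty in frame $s-1$. It also draws a *counter* $R\in\{1,2,\dots\}$. It uses the position in frames $s,\dots,s+R-1$ and reselects in frame $s+R$. Given the past, all these draws are independent, and every counter has the same distribution.

Thus $R$ is the total duration of a reservation. In [1] it is geometric. Under the standardized rule it is a sum of i.i.d. uniform counters, whose number is geometric and is set by the keep probability $p_{\rm Keep}$. We write
$$r_b=\mathbb P(R=b),\qquad S_b=\mathbb P(R\ge b),\qquad \mu=\mathbb E R=\sum_bS_b .$$
Let $B(x)\ge1$ be the number of frames, up to and including $x$, in the current reservation of $v$.

We consider two regimes.

- In a *stationary system*, $\mu<\infty$ and the process is stationary on $x\in\mathbb Z$. The reselection times of the nodes are independent stationary renewal processes. The law is invariant under relabeling nodes and positions. In particular, $\mathbb P(B(x)=b)=\pi_b:=S_b/\mu$. Existence is shown in Section IV-B.
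- In a *cold start*, frame $0$ is empty, $C(0)=0$, and all nodes reselect in frame $1$. Here $\mu=\infty$ is allowed.

In both regimes, relabeling positions preserves the law and leaves the process $C$ unchanged. Hence $D(x)$ is uniform and independent of that process. By (1),
$$\mathbb P\big(\Delta(mx+\tau)=\tau+km\big)=\frac{\tau+1}{m}\mathbb P(C(x)=k)+\frac{m-1-\tau}{m}\mathbb P(C(x-1)=k-1),\tag{2}$$
$$\frac1m\sum_{\tau=0}^{m-1}\mathbb E\Delta(mx+\tau)=m-1+\frac{m+1}2\,\mathbb EC(x)+\frac{m-1}2\,\mathbb EC(x-1).\tag{3}$$

In a stationary system, let $C=C(0)$ and let $\bar\Delta$ be the AoI at a uniformly chosen position. Then
$$\mathbb E\bar\Delta=m-1+m\,\mathbb EC.\tag{4}$$
We call $m-1$ the *collision-free value*.

The age-violation probability is $\zeta_\theta=\mathbb P(\bar\Delta>\theta)$. Throughout, $\theta\ge2m-2$ is fixed, so that the threshold is never exceeded without collisions. Since (1) is always at least $mC(x)$,
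$$\mathbb P(C\ge k_\theta)\le\zeta_\theta\le\mathbb P(C\ge1),\qquad k_\theta:=\lfloor\theta/m\rfloor+1.\tag{5}$$

## III. Main Results

The results use the constants
$$n=m-V,\qquad a=\frac{V-1}{n},\qquad A=\frac{V-1}{n+\frac1{n+1}},\qquad c=1-\Big(1-\frac1m\Big)^{V-1}.\tag{6}$$

### A. The optimal trade-off

Let $\Delta^*(L,\varepsilon)$ be the infimum of $\mathbb E\bar\Delta$ over all stationary systems with $R\le L$ and $\zeta_\theta\le\varepsilon$.

**Theorem 1.** *Fix $V\ge2$, $m>V$ and $\theta\ge2m-2$. Along any sequence of pairs $(L,\varepsilon)$ with $0<\varepsilon\le1$ and $L\varepsilon\to\infty$, the constraints are eventually feasible, and*
$$\Delta^*(L,\varepsilon)=m-1+(1+o(1))\frac{mA}{\ln(L\varepsilon)}.\tag{7}$$

The constant is approached, for small $\eta>0$, by the counters
$$S_1=1,\qquad S_b=\eta\min\Big\{1,\frac{\lceil1/\varepsilon\rceil}{b}\Big\}\quad(2\le b\le L),\qquad S_b=0\quad(b>L).\tag{8}$$

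The choice $\varepsilon=1$ gives the unconstrained optimum. Requiring $\zeta_\theta\le L^{-\gamma}$, with $0<\gamma<1$, multiplies the vanishing excess in (7) by only $1/(1-\gamma)$.

The idea of the proof is as follows. Two nodes can collide only if their reservations began in the same frame. A collision at reservation age $b$ therefore has probability of order $\pi_b^2$, and $\mathbb EC$ behaves like $\sum_b b\pi_b^2$. Stretching a counter distribution in time leaves this sum essentially unchanged, so longer reservations alone cannot remove the excess. Spreading $\pi$ over many time scales does reduce the sum, and $\pi_b\propto1/b$ is the best way to do so. The harmonic distribution plays a similar role in blind search [15].

### B. Harmonic and conventional counters

The *harmonic counter* has $S_b=1/b$. Equivalently, a node that has used a position $b$ times keeps it with probability $b/(b+1)$. Its *truncation at $L$* sets $S_b=0$ for $b>L$. Neither rule depends on $V$ or $m$.

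**Theorem 2.** *Fix $V\ge2$, $m>V$ and $\theta\ge2m-2$.*

*(a) Every stationary system with $R\le L$ has $\mathbb EC\ge c/H_L$. The harmonic counter truncated at $L$ satisfies*
$$\mathbb EC\le\frac a{H_L}+\frac{3a^2e^a}{H_L^2},\qquad \zeta_\theta\le\frac{2a}{H_L^2}.\tag{9}$$

*(b) After a cold start, let $\bar\Delta_X$ be the expected AoI averaged over frames $1,\dots,X$. As $X\to\infty$, every counter satisfies*
$$\bar\Delta_X\ge m-1+\frac{(c-o(1))m}{\ln X}.$$
*The untruncated harmonic counter satisfies*
$$\bar\Delta_X\le m-1+\frac{(a+o(1))m}{\ln X},$$
*and its expected fraction of slots with AoI above $\theta$ is $O(1/\ln^2X)$.*

Conventional counters stay away from the collision-free value, however they are tuned.

**Proposition 1.** *In a stationary system with $\chi:=\mathbb E[R^2]/\mu^2<\infty$,*
$$\mathbb EC\ge\frac{c}{4(1+\ln(16\chi))}.$$
*The standardized rule has $\mathbb EC\ge c/18$ for every counter range and every $p_{\rm Keep}<1$. Every geometric counter has $\mathbb EC\ge c/4$.*

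### C. Nonlinear penalties

Some applications penalize long outages more than linearly. The next result shows when a choice of counter can remove such a penalty.

**Theorem 3.** *Let $f:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing, with $f(0)=0<f(1)$ and $f(2b)\le Mf(b)$ for all $b$. Put $\Phi_L=\sum_{b\le L}1/f(b)$. There is a constant $K_0=K_0(a,M)$ such that, over stationary systems and for every finite $L$,*
$$\frac c{\Phi_L}\le\inf_{R\le L}\mathbb Ef(C)\le\frac{K_0}{\Phi_L}.\tag{10}$$
*The upper bound holds for the counter $S_b=f(1)/f(b)$, $b\le L$. For fixed $V$ and $m$, the infimum of $\mathbb Ef(C)$ over all counters of finite mean is zero if and only if*
$$\sum_b\frac1{f(b)}=\infty .$$
*Otherwise it is at least $c/\Phi_\infty$.*

Among power penalties, the average AoI is thus the borderline case. For every $\eta>0$, every stationary system has $\mathbb E[C^{1+\eta}]\ge c\eta/(1+\eta)$.

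### D. The AoI distribution in large systems

**Theorem 4.** *Fix a counter with $\mu<\infty$. Consider stationary systems with $V<m$, $m\to\infty$ and $V/m\to\rho\in(0,1]$. The equation*
$$\lambda\mu=\rho\Big(1+\sum_bw_b\Big),\qquad w_b:=1-e^{-\lambda S_b},\tag{11}$$
*has a unique solution $\lambda>0$, and $N(0)/m\to\rho/(\lambda\mu)$ in probability. Put*
$$P(z)=\sum_b\pi_bw_bz^b,\qquad W(z)=\sum_br_bw_bz^b .$$
*Then $C$ converges in total variation to a variable $C_\infty$ with*
$$\mathbb E z^{C_\infty}=1-P(1)+P(z)\,\frac{1-W(1)}{1-W(z)},\qquad |z|\le1.\tag{12}$$
*If also $\rho<1$ and $\mathbb E[R^2]<\infty$, then*
$$\mathbb EC\to\mathbb EC_\infty=P'(1)+\frac{P(1)W'(1)}{1-W(1)}.\tag{13}$$

Together with (2), this gives the limiting AoI distribution, including for the standardized counter. Equation (11) is a large-system balance equation of the kind used in [5], [6]. The theorem proves that the actual system concentrates at its solution.

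For geometric counters, $\pi_b=r_b$, and (12) reduces to $(1-W(1))/(1-W(z))$. This is the compound geometric structure proposed in [1, Approximation 1], which is therefore exact in the limit. The printed formulas of [1] differ from ours in the normalization of the geometric probabilities, the lower limit of a binomial sum, and the weights in (2).

### E. Joint choice of frame size and counter

Spare slots reduce collisions but lengthen the frame. Let $\Delta^\circ(V,L)$ be the infimum of $\mathbb E\bar\Delta$ over all $m>V$ and all stationary systems with $R\le L$.

**Theorem 5.** *Both $\liminf_{V\to\infty}\Delta^\circ(V,L)/V$ and $\limsup_{V\to\infty}\Delta^\circ(V,L)/V$ are*
$$1+\frac2{\sqrt{H_L}}+O\Big(\frac1{H_L}\Big)\qquad\text{as }L\to\infty .$$
*The truncated harmonic counter attains this expansion with a suitable frame size.*

Under the same sampling rule, centralized round robin with $m=V$ has average AoI $V-1$. SPS can thus come within any factor greater than one of it in large networks. For geometric counters, Proposition 1 and the inequality $mc\ge(1-e^{-1})(V-1)$ give $\mathbb E\bar\Delta\ge V+0.158(V-1)$ at every frame size.

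## IV. Assumptions

### A. Full connectivity

The node population is fixed, and there are no hidden nodes or channel errors. This ensures that colliding reservations start together, which all our proofs use. Mobility can bring two old reservations into conflict, and long counters would then be costly. The cap $L$ lets a designer limit this exposure, but we prove nothing for mobile networks.

### B. Stationarity

The reservation ages and positions of all nodes form a Markov chain on a countable state space. Each age moves independently from $b$ to $b+1$ with probability $S_{b+1}/S_b$, and otherwise to $1$.

Start with independent ages of law $\pi$ and uniformly random distinct positions. The law of the ages is invariant, and there are finitely many position vectors. The time-averaged laws are therefore tight. Any limit is invariant and symmetric, and so defines a stationary system. Our bounds hold for every stationary system, so uniqueness is not needed.

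### C. Independence

We do not assume that the outcomes of successive reservations are independent, or that $N(x)$ is constant. We do assume that counters are drawn independently of positions and channel observations. The converses do not cover protocols that detect their own collisions or coordinate their reselection times.

### D. Long reservations

The gain is logarithmic and hence slow. To gauge it, fix $\rho<1$ in Theorem 4, put $\alpha=\rho/(1-\rho)$, and let $\mu\to\infty$. Equation (11) gives $\lambda\mu\le\alpha$. Hence $\lambda\to0$, $w_b=(1+o(1))\lambda S_b$ uniformly in $b$, and $\lambda\mu\to\alpha$. By (13),
$$\mathbb EC_\infty=(\alpha+o(1))\sum_bb\pi_b^2+O\Big(\sum_b\pi_b^2\Big).$$
This tends to $\alpha/4$ for geometric counters. It is asymptotic to $\alpha/H_L$ for truncated harmonic counters, and $H_{1000}\approx7.5$. The second-order constant in (9) is crude at high load.

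## V. Conclusion

In the fully connected model, the conflict between average AoI and age-violation probability comes from the shape of the counter distribution. A harmonic tail drives both metrics to their collision-free values, and Theorem 1 gives the best possible rate under a cap on the reservation duration. Higher moments of the collision duration have a positive floor that no choice of counter removes. Optimal counters under mobility and hidden nodes remain open, as does a convergence rate in Theorem 4.

## Appendix A. Collisions Within and Across Reservations

This appendix covers both regimes. Let $I_s$ indicate that $v$ reselects in frame $s$, and put $u_s=\mathbb EI_s$. In a stationary system $u_s=1/\mu$. After a cold start we set $I_s=0$ for $s\le0$.

Let $J_s$ be the number of other nodes that reselect in frame $s$. It is binomial with parameters $V-1$ and $u_s$, and it is independent of $I_s$. Let $\mathcal F_s$ be generated by all positions in frames before $s$ and all reselection times up to and including $s$. We always have $n\le N(x)\le m$.

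Two nodes share a position only if their current reservations began in the same frame. Otherwise the later node would have found the position occupied. Hence the collided frames of a reservation form an initial segment of it, as also noted in [1].

Let $T_s$ be the length of this segment for the reservation that $v$ starts in frame $s$, with $T_s=0$ if $I_s=0$. In a stationary system, write $q_b=\mathbb P(T_0\ge b)$.

**Lemma 1.** *For every $s$ and $b\ge1$,*
$$\mathbb P(T_s\ge b\mid\mathcal F_s)=I_sS_b\Big[1-\Big(1-\frac{S_b}{N(s-1)}\Big)^{J_s}\Big],\tag{14}$$
$$c\,(u_sS_b)^2\le\mathbb P(T_s\ge b)\le a\,(u_sS_b)^2.\tag{15}$$
*Moreover, $\mathbb P(C(x)\ge1)=\sum_b\mathbb P(T_{x-b+1}\ge b)$. For nondecreasing $f$ with $f(0)=0$,*
$$\mathbb Ef(C(x))\ge\sum_bf(b)\,\mathbb P(T_{x-b+1}\ge b)\ge c\sum_bf(b)\,\mathbb P(B(x)=b)^2.\tag{16}$$

*Proof.* On $\{I_s=1\}$, we have $T_s\ge b$ exactly when $v$ draws a counter of at least $b$, and some other reselecting node picks the same position and also draws a counter of at least $b$. This gives (14).

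The bracket in (14) is at most $J_sS_b/n$, which gives the upper bound in (15). Replacing $N(s-1)$ by $m$ and averaging gives
$$\mathbb P(T_s\ge b)\ge u_sS_b\big[1-(1-u_sS_b/m)^{V-1}\big].$$
By concavity, $1-(1-t/m)^{V-1}\ge ct$ on $[0,1]$. This proves the lower bound.

The event $\{T_{x-b+1}\ge b\}$ says that $B(x)=b$ and that $v$ collides in frame $x$. These events partition $\{C(x)\ge1\}$, and the $b$-th implies $C(x)\ge b$. Since $\mathbb P(B(x)=b)=u_{x-b+1}S_b$, the remaining claims follow. ∎

We will combine (16) with the Cauchy–Schwarz inequality in the form
$$\sum_{b\in\mathcal I}f(b)p_b^2\ \ge\ \Big(\sum_{b\in\mathcal I}p_b\Big)^2\Big/\sum_{b\in\mathcal I}\frac1{f(b)}.\tag{17}$$

A run of collisions may span several reservations. Let $s_1<s_2<\cdots$ be the reselection times of $v$ after $s$. Put $T_s^{(0)}=T_s$. For $j\ge1$, let $G_j$ be the event that $I_s=1$ and $v$ collides in all frames $s,\dots,s_j-1$. Put $T_s^{(j)}=\mathbf 1_{G_j}T_{s_j}$.

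**Lemma 2.** *Let $\beta=1-e^{-a}$. For $j,b\ge1$,*
$$\mathbb P\big(T_s^{(j)}\ge b\mid\mathcal F_{s_1}\big)\le\mathbf 1_{\{T_s\ge1\}}\,\beta^{j-1}aS_b^2.\tag{18}$$

*Proof.* Each $s_j$ is a stopping time, so (14) applies at $s_j$. The event $G_j$ belongs to $\mathcal F_{s_j}$ and implies $T_s^{(j-1)}\ge1$. On $G_j$, the conditional probability of $T_{s_j}\ge b$ is at most $aS_b^2$.

On $G_j$ there is also a collision in frame $s_j-1$, so $N(s_j-1)\ge n+1$. The conditional probability of $T_{s_j}\ge1$ is then at most
$$1-(1+1/n)^{-(V-1)}\le\beta .$$
Apply the first bound at $s_j$, and the second at $s_{j-1},\dots,s_1$. ∎

**Lemma 3.** *Let $Q=\sum_bS_b^2$. In a stationary system,*
$$\sum_bbq_b\le\mathbb EC\le\sum_bbq_b+\frac{a^2e^aQ^2}{\mu^2}<\infty.\tag{19}$$
*After a cold start,*
$$\sum_{x=1}^X\mathbb EC(x)\le\Big(a\sum_{b\le X}bS_b^2+a^2e^aQ^2\Big)\sum_{s=1}^Xu_s^2.\tag{20}$$

*Proof.* For $s\le x$, suppose that $I_s=1$ and that $v$ collides in all frames $s,\dots,x$. Then put $\Gamma(s,x)=\min\{R_s,x-s+1\}$, where $R_s$ is the counter drawn in frame $s$. Otherwise put $\Gamma(s,x)=0$.

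A run of collisions can begin only at a reselection. Hence $C(x)=\sum_{s\le x}\Gamma(s,x)$, which is the decomposition of [1, Theorem 1]. Summing over $x$ instead gives, for $1\le X\le\infty$,
$$\sum_{s\le x<s+X}\Gamma(s,x)\le\sum_{b\le X}b\,\mathbf 1_{\{T_s\ge b\}}+T_s\sum_{j\ge1}T_s^{(j)}.$$
The first term covers the frames of the reservation started in $s$. Later frames contribute only if $T_s=R_s$, and then each contributes $T_s$.

The variable $T_s$ is $\mathcal F_{s_1}$-measurable. By (18) and (15), the last term has mean at most
$$\mathbb E[T_s]\,\frac{aQ}{1-\beta}\le a^2e^aQ^2u_s^2 .$$
Summing over $1\le s\le X$ and using (15) proves (20).

In a stationary system,
$$\mathbb EC=\sum_{s\le0}\mathbb E\Gamma(s,0)=\sum_{x\ge0}\mathbb E\Gamma(0,x),$$
which proves the upper bound in (19). The lower bound is (16). Finally, $\pi_b$ is nonincreasing, so $b\pi_b\le1$ and $\sum_bbq_b\le a$. Together with $Q\le\mu$, this gives finiteness. ∎

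## Appendix B. Proof of Theorem 1

The exact constant requires care. Two nodes that reselect together may have just collided with each other, which leaves one more position empty.

**Lemma 4.** *In a stationary system, put $\sigma=\sum_br_b^2\le1$ and*
$$A_\sigma=\frac{V-1}{n+\sigma/(n+1)}\ge A .$$
*Then, for all $b$,*
$$|q_b-A_\sigma\pi_b^2|\le\frac{V^3}{\mu}\,\pi_b^2.\tag{21}$$

*Proof.* Fix a node $v'\ne v$. Let $E_s$ be the event that $v$ and $v'$ both reselect in frame $s$, so that $\mathbb P(E_s)=\mu^{-2}$. Put
$$\kappa=\mathbb E\big[1/N(s-1)\mid E_s\big].$$
This does not depend on $s$ or $v'$. Insert the bounds $Jy-\binom J2y^2\le1-(1-y)^J\le Jy$ into (14). Since $\mathbb E[I_sJ_s(J_s-1)]\le(V-1)^2/\mu^3$, we obtain
$$0\le(V-1)\kappa\pi_b^2-q_b\le\frac{a^2\pi_b^3}{2}\le\frac{V^2}{2\mu}\pi_b^2 .$$

It remains to find $\kappa$. Let $U$ be the event that $v$ and $v'$ share a position in frame $s-1$. The event $U\cap E_s$ occurs exactly when, for some $b$, both reselected in frame $s-b$, picked the same position, and drew the counter $b$. Thus
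$$\mathbb P(U\cap E_s)=\sum_b\frac{\kappa r_b^2}{\mu^2},\qquad\text{so}\qquad\mathbb P(U\mid E_s)=\kappa\sigma .$$

Every other pair of nodes contains a node outside $\{v,v'\}$. The reservation age of that node is independent of the reselection times of all other nodes, and its point probabilities are at most $1/\mu$. Sharing a position requires equal ages. So, given $E_s$, some other pair shares a position in frame $s-1$ with probability at most $V^2/(2\mu)$.

Outside this event, $N(s-1)=n+\mathbf 1_U$. Therefore
$$\Big|\kappa-\frac1n+\frac{\kappa\sigma}{n(n+1)}\Big|\le\frac{V^2}{2\mu}.$$
Solving for $\kappa$ gives $|(V-1)\kappa-A_\sigma|\le(V-1)V^2/(2\mu)$, and (21) follows. ∎

*Proof of Theorem 1.* Put $\ell=\ln(L\varepsilon)\to\infty$. By (4), we must show that the infimum of $\mathbb EC$ is $(A+o(1))/\ell$.

*Achievability.* Fix $\eta\in(0,1)$, put $h=\lceil1/\varepsilon\rceil$, and use (8). We have $\ln(L/h)=\ell+O(1)$. With constants depending on $\eta$,
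$$\mu=\eta h(\ell+O(1)),\qquad\sum_bbS_b^2=\eta^2h^2(\ell+O(1)),\qquad Q\le2h .$$
Also $\sigma\ge r_1^2\ge(1-\eta)^2$. By (5) and Lemma 1,
$$\zeta_\theta\le a\sum_b\pi_b^2\le a/\mu=O(\varepsilon/\ell),$$
so the counter is eventually feasible. By (19) and (21),
$$\mathbb EC\le\frac{A_{(1-\eta)^2}+o(1)}{\ell}+O(\ell^{-2}).$$
As $\eta\to0$, the constant tends to $A_1=A$.

*Converse.* It suffices to consider feasible systems with $\mathbb EC=O(1/\ell)$. By (16), $\mathbb EC\ge c/\mu^2$, so $\mu\to\infty$. By (5), and by (16) with $f(b)=\mathbf 1_{\{b\ge k_\theta\}}$,
$$c\sum_{b\ge k_\theta}\pi_b^2\le\varepsilon .$$
Put $b_*=1/(\varepsilon\ell)$. The Cauchy–Schwarz inequality gives
$$\sum_{b\le b_*}\pi_b\le\frac{k_\theta}\mu+\sqrt{\frac{b_*\varepsilon}{c}}=\frac{k_\theta}\mu+\frac1{\sqrt{c\ell}}\to0 .$$
On the other hand,
$$\sum_{b_*<b\le L}\frac1b\le1+\ln\frac L{b_*}=1+\ell+\ln\ell .$$
Thus (17) yields $\sum_bb\pi_b^2\ge(1-o(1))/\ell$. By (19) and (21),
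$$\mathbb EC\ge\Big(A-\frac{V^3}\mu\Big)\sum_bb\pi_b^2\ge\frac{A-o(1)}\ell. \qquad ∎$$

## Appendix C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* (a) The lower bound follows from (16) and (17) with $f(b)=b$. The truncated harmonic counter has $\mu=H_L$, $\sum_bb\pi_b^2=1/H_L$ and $Q<1.7$. Now (9) follows from (5), Lemma 1 and (19).

(b) After a cold start, $B(x)\le x$. Hence (16) and (17) give $\mathbb EC(x)\ge c/H_x$ for every counter. With (3), this proves the lower bound.

For the harmonic counter, the probabilities of the values of $B(s)$ sum to one:
$$\sum_{b=1}^s\frac{u_{s-b+1}}b=1 .$$
Taking generating functions gives
$$\sum_{s\ge1}u_sz^{s-1}=\frac{z}{(1-z)\ln\frac1{1-z}}=\int_0^1(1-z)^{-y}\,dy .$$
The coefficient of $z^k$ in $(1-z)^{-y}$ is $y(y+1)\cdots(y+k-1)/k!$. For $0\le y\le1$ it is nonincreasing in $k$. So $u_s$ is nonincreasing, and the first identity gives $u_s\le1/H_s$. Consequently,
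$$\sum_{s=1}^Xu_s^2\le(1+o(1))\frac X{\ln^2X}.$$
Substituting this into (20) and using (3) proves the upper bound on $\bar\Delta_X$.

By (2), the expected fraction of violating slots is at most
$$\frac1X\sum_{x=1}^X\mathbb P(C(x)\ge1)\le\frac1X\sum_{s=1}^X\mathbb ET_s\le\frac{aQ}X\sum_{s=1}^Xu_s^2=O(1/\ln^2X). \qquad ∎$$

*Proof of Proposition 1.* Write $B=B(0)$. Since $\pi_b\le1/\mu$, we have $\mathbb P(B\le\mu/4)\le1/4$. Also
$$\mathbb EB=\frac{\mathbb E[R(R+1)]}{2\mu}\le\chi\mu,$$
so $\mathbb P(B>4\chi\mu)\le1/4$. The interval $\mu/4<b\le4\chi\mu$ therefore has $\pi$-mass at least $1/2$. The sum of $1/b$ over it is at most $1+\ln(16\chi)$. Now apply (16) and (17).

For the standardized rule,
$$\chi=1+p_{\rm Keep}+(1-p_{\rm Keep})\omega,$$
where $\omega\le1/3$ is the squared coefficient of variation of the uniform counter. Hence $\chi\le2$, and $4(1+\ln32)<18$.

For a geometric counter with ending probability $p$, we have $\pi_b=p(1-p)^{b-1}$. Thus $\sum_bb\pi_b^2=(2-p)^{-2}\ge1/4$, and (16) applies. ∎

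## Appendix D. Proof of Theorem 3

The lower bounds, for finite and infinite $L$, follow from (16) and (17). For the upper bound we show that every stationary system satisfies
$$\mathbb Ef(C)\le K_0\sum_bf(b)\pi_b^2,\tag{22}$$
where $K_0(a,M)$ is increasing in $a$.

Let $Z=\sum_{j\ge0}T_0^{(j)}$. By Lemma 2, almost surely only finitely many terms are nonzero. By Lemma 3, $C$ is almost surely finite. If $C(b-1)=b$, then a run of at least $b$ collisions begins with a reselection in frame $0$. Hence $\mathbb P(C=b)\le\mathbb P(Z\ge b)$, and
$$\mathbb Ef(C)\le\mathbb EF(Z),\qquad F(k):=\sum_{b\le k}f(b).$$

The assumptions on $f$ give $F(2k)\le2MF(k)$. So $F(ik)\le(2i)^\gamma F(k)$ for integers $i\ge1$, where $\gamma=\log_2(2M)$. Since $Z\le2\max_j(j+1)^2T_0^{(j)}$,
$$F(Z)\le\sum_{j\ge0}(2j+2)^{2\gamma}F\big(T_0^{(j)}\big).$$
By (15) and (18),
$$\mathbb EF\big(T_0^{(0)}\big)\le a\sum_bf(b)\pi_b^2,\qquad \mathbb EF\big(T_0^{(j)}\big)\le a^2\beta^{j-1}\sum_bf(b)\pi_b^2\quad(j\ge1).$$
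This proves (22) with
$$K_0=4^\gamma a+a^2\sum_{j\ge1}(2j+2)^{2\gamma}\beta^{j-1}.$$

The counter $S_b=f(1)/f(b)$, $b\le L$, has $\pi_b=1/(f(b)\Phi_L)$. So the sum in (22) equals $1/\Phi_L$, which proves (10). Letting $L\to\infty$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

### A. An equation for the empty positions

Put $g_b(y)=y(1-e^{-\rho\pi_b/y})$ for $y>0$, and $g_b(0)=0$. Each $g_b$ is continuous, nondecreasing, concave and at most $\rho\pi_b$. With $\nu=\rho/(\lambda\mu)$, equation (11) becomes
$$\nu+\sum_bg_b(\nu)=1.\tag{23}$$
The left side is continuous and strictly increasing. It is zero at $0$ and exceeds $1$ at $1$. So there is a unique solution $\nu\in(0,1)$.

Consider the nodes that reselect in frame $s$ and draw a counter of at least $b$. Let $K_{s,b}$ be their number, and let $Y_{s,b}$ be the number of positions that they occupy. Then $K_{s,b}$ is binomial with parameters $V$ and $\pi_b$. Reservations that started in different frames occupy different positions, so
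$$N(x)+\sum_bY_{x-b+1,b}=m .$$

Condition on $\mathcal F_s$ and on the counters drawn in frame $s$. Then $Y_{s,b}$ counts the occupied bins when $K=K_{s,b}$ balls are thrown independently into $N=N(s-1)$ bins. Its mean $N(1-(1-1/N)^K)$ is within $1$ of $N(1-e^{-K/N})$. Moving one ball changes the count by at most one, so the Efron–Stein inequality bounds its variance by $K$.

The map $k\mapsto N(1-e^{-k/N})$ is $1$-Lipschitz. Writing $y_x=N(x)/m$, we obtain
$$\mathbb E\Big|\frac{Y_{s,b}}m-g_b(y_{s-1})\Big|\le\frac{\sqrt V+1}m+\mathbb E\Big|\frac{K_{s,b}}m-\rho\pi_b\Big|\to0 .$$
The left side is also at most $2\pi_b$. By dominated convergence in $b$,
$$\mathbb E\Big|y_x+\sum_bg_b(y_{x-b})-1\Big|\to0 .$$

The space $[0,1]^{\mathbb Z}$ is compact. The expression inside the expectation is bounded and continuous on it, because the series converges uniformly. Hence every subsequential limit in law of $(y_x)_{x\in\mathbb Z}$ is stationary and almost surely satisfies
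$$y_x+\sum_bg_b(y_{x-b})=1\qquad\text{for all }x.\tag{24}$$

### B. Every stationary solution is constant

Take such a limit and put $d_x=y_x-\nu$. Define $h_{x,0}=1$ and
$$h_{x,b}=\int_0^1g_b'(\nu+td_x)\,dt\qquad(b\ge1).$$
Here $g_b'(y)=\varphi(\rho\pi_b/y)$, where $\varphi(z)=1-(1+z)e^{-z}$ is increasing with values in $[0,1)$. Since $\pi_b$ is nonincreasing,
$$1=h_{x,0}>h_{x,1}\ge h_{x,2}\ge\dots\ge0 .$$
Concavity and $d_x\ge-\nu$ give $h_{x,b}\le g_b(\nu)/\nu\le\rho\pi_b/\nu$ for $b\ge1$. All the series below therefore converge absolutely.

Subtracting (23) from (24) gives
$$\sum_{b\ge0}h_{x-b,b}\,d_{x-b}=0.\tag{25}$$
We now take differences, as in the proof of the Eneström–Kakeya theorem. Equations (25) at $x$ and $x+1$ give
$$d_{x+1}=\sum_{b\ge0}(h_{x-b,b}-h_{x-b,b+1})\,d_{x-b}.\tag{26}$$
All coefficients are nonnegative, and the coefficient of $d_x$ is positive.

Put $\Psi_x=\sum_{b\ge0}h_{x-b,b}|d_{x-b}|$. By the triangle inequality in (26),
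$$\Psi_x-\Psi_{x+1}=\sum_{b\ge0}(h_{x-b,b}-h_{x-b,b+1})|d_{x-b}|-|d_{x+1}|\ge0 .$$
The sequence $\Psi_x$ is bounded and stationary. The difference thus has mean zero and vanishes almost surely. Hence all nonzero terms in (26) have the same sign.

In particular, $d_x>0$ implies $d_{x+1}>0$ almost surely. These two events have equal probability, so they coincide almost surely. On $\{d_0>0\}$ all the $d_x$ are therefore positive, which contradicts (25). The same argument excludes $d_0<0$.

Every subsequential limit is thus the constant $\nu$, and $N(0)/m\to\nu$ in probability.

### C. The collision duration

For fixed $s$, we have $J_s/m\to\rho/\mu$ in probability, so $J_s/N(s-1)\to\lambda$. The bracket in (14) is bounded and therefore converges in mean to $w_b$.

Number the reservations of $v$ backwards from frame $0$, giving the current one index $0$. Fix $j\ge0$ and positive integers $b_0,\dots,b_j$. Consider the event that:

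- $B(0)=b_0$, and reservations $1,\dots,j$ have lengths $b_1,\dots,b_j$;
- for each $i<j$, node $v$ collides in the $b_i$-th frame of reservation $i$;
- node $v$ succeeds in the $b_j$-th frame of reservation $j$.

These events are disjoint. On each of them, $C=b_0+\dots+b_{j-1}$, and the reservations start in the deterministic frames $1-b_0-\dots-b_i$.

Condition at these start frames, from the latest to the earliest. The required counter contributes $S_{b_0}$ for reservation $0$ and $r_{b_i}$ for the others. The required outcome contributes the bracket in (14) or its complement. Each bracket can be replaced by its limit with error $o(1)$. The earliest reselection has probability $1/\mu$. The probability of the event therefore converges to
$$\pi_{b_0}\Big(\prod_{i=1}^jr_{b_i}\Big)\Big(\prod_{i=0}^{j-1}w_{b_i}\Big)(1-w_{b_j}).$$

Multiply by $z^{b_0+\dots+b_{j-1}}$ and sum over the lengths. This gives $1-P(1)$ for $j=0$, and $P(z)W(z)^{j-1}(1-W(1))$ for $j\ge1$. Since $W(1)\le1-e^{-\lambda}<1$, the sum over $j$ is (12), and it equals one at $z=1$. Scheffé's lemma now gives convergence in total variation.

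If $\rho<1$, then $a$ stays bounded. If also $\mathbb E[R^2]<\infty$, then (22) with $f(b)=b^2$ gives
$$\mathbb E[C^2]\le K_0\sum_bb^2\pi_b^2\le K_0\sum_bb\pi_b,$$
which is bounded along the sequence. So $C$ is uniformly integrable. Differentiating (12) gives (13). ∎

## Appendix F. Proof of Theorem 5

Write $H=H_L$.

*Achievability.* Use the harmonic counter truncated at $L$, for which $\mu=H$. Put $\lambda=H^{-1/2}$ and define $\rho$ by (11). Since $t-t^2/2\le1-e^{-t}\le t$ and $Q<2$,
$$\sqrt H-1<\sum_bw_b\le\sqrt H .$$
Hence $1<1/\rho\le1+\lambda$. From $w_b\le\lambda/b$ we obtain
$$P'(1)\le\lambda,\qquad P(1)\le\frac{2\lambda}H,\qquad W'(1)\le\lambda .$$
Also $1-W(1)\ge e^{-\lambda}\ge e^{-1}$. Take $m=\lceil V/\rho\rceil$. By (4) and (13),
$$\lim_{V\to\infty}\frac{\mathbb E\bar\Delta}V\le(1+\lambda)\Big(1+\lambda+\frac6{H^2}\Big)=1+\frac2{\sqrt H}+O\Big(\frac1H\Big).$$

*Converse.* Take any $m>V$ and any stationary system with $R\le L$. Put
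$$y=\frac nV+\sum_bq_b,\qquad\xi=\frac nV+\mathbb EC .$$
By (4) and (19),
$$\frac{\mathbb E\bar\Delta}V\ge1+\xi-\frac1V,\qquad\xi\ge y+\sum_{b=2}^L(b-1)q_b .$$
The number of empty positions is at most $n$ plus the number of colliding nodes. Hence $\mathbb EN(x)\le Vy$.

Let $K=K_{s,b}$ and $N=N(s-1)$, as in Appendix E. Given $\mathcal F_s$ and the counters drawn in frame $s$, each of these $K$ nodes shares its position with another of them with probability
$$1-\Big(1-\frac1N\Big)^{K-1}\ge\frac{K-1}{N+K}.$$
By symmetry of the nodes and the Cauchy–Schwarz inequality,
$$Vq_b\ge\mathbb E\Big[\frac{K^2}{N+K}\Big]-1\ge\frac{(\mathbb EK)^2}{\mathbb EN+\mathbb EK}-1 .$$
Consequently,
$$q_b\ge\frac{\pi_b^2}{y+\pi_b}-\frac1V.\tag{27}$$

Since $q_1+1/V\le y$, the case $b=1$ gives $\pi_1^2\le y(y+\pi_1)$. Hence $\pi_1\le2y\le2\xi$. Moreover,
$$\sum_{b=2}^L\frac{y+\pi_b}{b-1}\le yH+1 .$$
Now use (27), then (17), and then the inequality of arithmetic and geometric means:
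$$\xi\ge y+\frac{(1-\pi_1)^2}{yH+1}-\frac{L^2}V\ge\frac{2(1-\pi_1)}{\sqrt H}-\frac1H-\frac{L^2}V .$$

Either $\xi\ge2/\sqrt H$, or $\pi_1\le4/\sqrt H$. In both cases,
$$\frac{\mathbb E\bar\Delta}V\ge1+\frac2{\sqrt H}-\frac9H-\frac{L^2+1}V .$$
This bound is uniform in the frame size and the counter. Letting $V\to\infty$ completes the proof. ∎
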